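\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\SYM}{\mathrm{SYM}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dxy}{\,\mathrm{d}(x,y)}

\title{Diffusion Tensor Regularization as a Nearest Point Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
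\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Frischauf, Melching and Scherzer that log-Euclidean double integral regularization of diffusion tensor images has exactly one minimizer. The logarithm of an image on the observed region, together with its two-point differences, ranges over a closed convex subset of an $L^p$ space, and the minimizer corresponds to the point of this set nearest to the data. The proof needs no weak topology, compact embedding, Poincar\'e inequality or Riemannian geometry. It also gives stability and convergence in the norm of the fractional Sobolev space, where the original results give weak convergence.
\end{abstract}

\section{Introduction}

In this paper we revisit the analysis of a variational method for denoising and inpainting diffusion tensor images, due to Frischauf, Melching and Scherzer \cite{FMS}. An image is a function $w$ on a domain $\Omega\subset\R^n$ with values in a set $K$ of positive definite matrices, which carries the log-Euclidean metric $d$. Its roughness is measured by
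\begin{equation}\label{eq:phi}
\boxed{\Phi(w):=\int_{\Omega\times\Omega}\frac{d^p(w(x),w(y))}{|x-y|^{n+ps}}\,\rho^l(x-y)\dxy,}
\end{equation}
and data $v$, observed outside an inpainting region $D$, are restored by minimizing
\begin{equation}\label{eq:F}
\boxed{\F^{\alpha,v}(w):=\int_{\Omega\setminus D}d^p(w(x),v(x))\dx+\alpha\,\Phi(w).}
\end{equation}
The main theorem of that work, \cite[Theorem 4.16]{FMS}, says that $\F^{\alpha,v}$ has a unique minimizer in $W^{s,p}(\Omega;K)$. It is accompanied by stability and convergence results \cite[Theorem 4.13]{FMS}.

The only earlier proof we know of is the original one. It takes existence from the theory of Ciak, Melching and Scherzer \cite{CMS}, which uses weak compactness of level sets, the compact embedding of $W^{s,p}$ into $L^p$, weak lower semicontinuity and a Poincar\'e type inequality. For uniqueness it uses convexity in Hadamard spaces and Sobolev estimates along geodesics. Poincar\'e inequalities also serve to treat related problems with indirect data, see \cite{MS} and \cite[Section 3]{HFE}.

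Our proof rests on the following observation: if functions $u_k$ converge on a set of positive measure, and the differences $u_k(x)-u_k(y)$ converge for almost all nearby $x,y$, then the $u_k$ converge almost everywhere. This shows at once that the map
\[
w\mapsto\big(\Log w|_{\Omega\setminus D},\ \Log w(x)-\Log w(y)\big)
\]
is injective and has closed range in $L^p$. The range is convex, and $\F^{\alpha,v}$ is the $p$-th power of the distance to a fixed point. Existence and uniqueness thus reduce to finding a nearest point.

The tools have well-known origins. Computing with tensors through their logarithms is the idea of Arsigny, Fillard, Pennec and Ayache \cite{AFPA}, and it appears in \cite{FMS} in the discussion of the case $sp>n$. Uniform convexity of $L^p$ is due to Clarkson \cite{Cla}, and its use for nearest points is textbook material \cite[Chapter 2]{LL}. Midpoint comparison was applied to minimizing sequences of metric-valued maps by Korevaar and Schoen \cite{KS} and by Jost \cite{Jost}. The observation above adapts to sequences the usual argument that a function of zero nonlocal energy on a connected set is constant, cf.\ \cite[Section 7.2]{Fog}. Our contribution is to combine these tools so that they replace the general theory. We prove each of them, so the main theorem depends only on the spectral theorem and basic integration theory.

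Section~\ref{sec:not} fixes the setting. Section~\ref{sec:conv} contains two convergence criteria. In Section~\ref{sec:DT} we deduce the main result, Theorem~\ref{thm:main}, and then treat stability, convergence and minimization over all positive definite matrices.

\section{Notation and Setting}\label{sec:not}

The following hypotheses are in force throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $\Omega\subset\R^n$ is bounded, open and connected, and $D\subset\Omega$ is measurable with $|\Omega\setminus D|>0$.
\item $1<p<\infty$, $0<s<1$, $l\in\{0,1\}$ and $z>0$.
\item $\rho:\R^n\to[0,\infty)$ is bounded and Borel measurable, and there are $\tau\in(0,1]$ and $\eta>0$ with $\rho(h)\ge\tau$ for $|h|\le\eta$. We put $\rho^0:=1$.
\end{enumerate}
\end{assumption}

Every mollifier allowed in \cite{FMS} qualifies, and we do not need the Lipschitz boundary assumed there. The condition $|\Omega\setminus D|>0$ is not written in \cite{FMS}, but uniqueness is false without it: if no data are observed, every constant image is a minimizer.

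\subsection{Diffusion tensors}
Let $\SYM$ be the space of real symmetric $m\times m$ matrices with the Frobenius norm $\norm{\cdot}_F$, and let $\SPD$ be the subset of positive definite matrices. Applying $\log$ and $\exp$ to the eigenvalues defines mutually inverse continuous maps $\Log:\SPD\to\SYM$ and $\Exp:\SYM\to\SPD$. We set
\[
d(A,B):=\norm{\Log A-\Log B}_F,\qquad
K:=\SPD^{\Log}_z:=\{A\in\SPD:\norm{\Log A}_F\le z\}.
\]
Thus $\Log K$ is a closed ball in $\SYM$.

\subsection{Fractional Sobolev spaces}
For $w:\Omega\to\R^{m\times m}$ and $x\neq y$ put
\[
Qw(x,y):=\frac{w(x)-w(y)}{|x-y|^{n/p+s}}.
\]
The space $W^{s,p}(\Omega;\R^{m\times m})$ consists of the measurable $w$ for which the norm $(\norm{w}_{L^p(\Omega)}^p+\norm{Qw}_{L^p(\Omega\times\Omega)}^p)^{1/p}$ is finite. We write $L^p(\Omega;K)$ and
\[
W:=W^{s,p}(\Omega;K)
\]
for the $L^p$ and $W^{s,p}$ functions with values in $K$ almost everywhere. The set $W$ contains the constant $K$-valued functions and so is nonempty. Finally, let
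\[
\kappa(x,y):=\frac{\rho^l(x-y)}{|x-y|^{n+ps}},\qquad
\mathrm{d}\nu:=\kappa\dxy,\qquad
N:=\{(x,y)\in\Omega\times\Omega:|x-y|\le\eta\}.
\]
Almost everywhere on $N$ we have $\kappa\ge\tau|x-y|^{-n-ps}$. In particular, a $\nu$-null subset of $N$ is Lebesgue null.

\section{Two convergence criteria}\label{sec:conv}

We begin with the observation from the introduction.

\begin{lemma}[Propagation of convergence]\label{lem:prop}
Let $u_k:\Omega\to\SYM$ be measurable. Suppose that $u_k(x)$ converges for a.e.\ $x\in\Omega\setminus D$ and that $u_k(x)-u_k(y)$ converges for $\nu$-a.e.\ $(x,y)$. Then $u_k$ converges a.e.\ in $\Omega$.
\end{lemma}

\begin{proof}
Let $E$ be the measurable set on which $u_k$ converges, and let $B\subset\Omega$ be an open ball of diameter at most $\eta$. The differences diverge on $(B\cap E)\times(B\setminus E)\subset N$, so either $|B\cap E|=0$ or $|B\setminus E|=0$. Two intersecting balls satisfy the same alternative, since their intersection has positive measure. As $\Omega$ is connected, all these balls satisfy the same alternative. Countably many of them cover $\Omega$, and $|E|>0$. Hence $|\Omega\setminus E|=0$.
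\end{proof}

The second criterion is the uniform convexity of $L^p$ in sequential form.

\begin{lemma}[Midpoint criterion]\label{lem:mid}
Let $\mu$ be a measure, $f_k\in L^p(\mu;\SYM)$ and $r\in[0,\infty)$. If
\[
\limsup_{k\to\infty}\norm{f_k}\le r\le\liminf_{j,k\to\infty}\norm{\tfrac12(f_j+f_k)},
\]
then $(f_k)$ is a Cauchy sequence.
\end{lemma}

\begin{proof}
Since $\norm{\cdot}_F^p$ is strictly convex, the continuous function
$\Delta(A,B):=\norm{A}_F^p+\norm{B}_F^p-2\norm{\frac12(A+B)}_F^p$
is nonnegative and vanishes only for $A=B$. Fix $\ve\in(0,1)$. On the compact set where $\norm{A}_F^p+\norm{B}_F^p=1$ and $\norm{A-B}_F^p\ge\ve$, the quotient $\norm{A-B}_F^p/\Delta(A,B)$ is bounded by some $C_\ve$. By homogeneity,
\[
\norm{A-B}_F^p\le\ve\big(\norm{A}_F^p+\norm{B}_F^p\big)+C_\ve\Delta(A,B)\qquad\text{for all }A,B\in\SYM.
\]
The hypothesis gives $\int\Delta(f_j,f_k)\,\mathrm{d}\mu\to0$. Hence $\limsup_{j,k}\norm{f_j-f_k}^p\le2\ve r^p$, and $\ve$ was arbitrary.
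\end{proof}

\section{Diffusion tensor regularization}\label{sec:DT}

For measurable $w:\Omega\to\SPD$ define
\[
Rw:=\Log w|_{\Omega\setminus D},\qquad Gw(x,y):=\Log w(x)-\Log w(y),\qquad Jw:=(Rw,Gw).
\]
We equip
\[
Z:=L^p(\Omega\setminus D;\SYM)\times L^p(\nu;\SYM)
\]
with the norm $\norm{(a,b)}_\alpha:=(\norm{a}^p+\alpha\norm{b}^p)^{1/p}$. This makes $Z$ the $L^p$ space of the disjoint union of $(\Omega\setminus D,\mathrm{d}x)$ and $(\Omega\times\Omega,\alpha\nu)$. Its topology does not depend on $\alpha>0$. The definitions \eqref{eq:phi} and \eqref{eq:F} now read
\begin{equation}\label{eq:dist}
\boxed{\Phi(w)=\norm{Gw}^p,\qquad \F^{\alpha,v}(w)=\norm{Jw-(Rv,0)}_\alpha^p.}
\end{equation}

\subsection{Matrix calculus}
We first describe the admissible set $W$ in terms of $J$. The eigenbasis computation below is a condensed form of the one in \cite[Lemma 4.12]{FMS}, and the splitting into $N$ and its complement is as in \cite[Lemma 2.7]{MS}.

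\begin{lemma}\label{lem:adm}
For $A,B\in K$,
\begin{equation}\label{eq:lip}
\e^{-z}\norm{A-B}_F\le d(A,B)\le\e^{z}\norm{A-B}_F.
\end{equation}
Consequently, a measurable $w:\Omega\to K$ belongs to $W$ if and only if $Jw\in Z$.
\end{lemma}

\begin{proof}
Take orthonormal eigenbases $(a_i)$ of $A$ and $(b_j)$ of $B$, with eigenvalues $\lambda_i,\mu_j\in[\e^{-z},\e^z]$. Then
\[
a_i^T(A-B)b_j=(\lambda_i-\mu_j)\,a_i^Tb_j,\qquad
a_i^T(\Log A-\Log B)b_j=(\log\lambda_i-\log\mu_j)\,a_i^Tb_j.
\]
Since $\norm{M}_F^2=\sum_{i,j}(a_i^TMb_j)^2$ for every matrix $M$, the mean value theorem gives \eqref{eq:lip}.

The function $Rw$ is bounded, and \eqref{eq:lip} gives $\norm{Gw}^p\le\e^{pz}\|\rho^l\|_\infty\norm{Qw}_{L^p}^p$. So $w\in W$ implies $Jw\in Z$. Conversely, treating $N$ and its complement separately, we obtain the pointwise bound
\begin{equation}\label{eq:dom}
\norm{Qw}_F^p\le\e^{pz}\Big(\tau^{-1}\kappa\norm{Gw}_F^p+(2z)^p\eta^{-n-ps}\Big).
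\end{equation}
If $Jw\in Z$, the right-hand side is integrable over $\Omega\times\Omega$. As $w$ is bounded, $w\in W$.
\end{proof}

\subsection{Existence and uniqueness}

\begin{lemma}\label{lem:closed}
The map $J$ is injective on $W$, and $J(W)$ is a closed convex subset of $Z$.
\end{lemma}

\begin{proof}
Let $w,w'\in W$ and $t\in[0,1]$. The function $\Exp(t\Log w+(1-t)\Log w')$ has values in $K$, and $J$ maps it to $tJw+(1-t)Jw'\in Z$. By Lemma~\ref{lem:adm} it lies in $W$, so $J(W)$ is convex.

If $Jw=Jw'$, then by Lemma~\ref{lem:prop} the sequence $\Log w,\Log w',\Log w,\dots$ converges a.e. Hence $w=w'$.

Let $w_k\in W$ and $Jw_k\to f$ in $Z$. Along a subsequence $Jw_k\to f$ almost everywhere. By Lemma~\ref{lem:prop}, $\Log w_k$ then converges a.e.\ to a function $u$ with values in the closed ball $\Log K$. Thus $w:=\Exp u$ satisfies $Jw=f$, and $w\in W$ by Lemma~\ref{lem:adm}.
\end{proof}

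We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For every $\alpha>0$ and $v\in L^p(\Omega;K)$, the functional $\F^{\alpha,v}$ has exactly one minimizer in $W^{s,p}(\Omega;\SPD_z^{\Log})$.
\end{theorem}

\begin{proof}
Put $g:=(Rv,0)$ and $r:=\inf_{w\in W}\norm{Jw-g}_\alpha$. By \eqref{eq:dist}, any minimizing sequence $(w_k)$ satisfies $\norm{Jw_k-g}_\alpha\to r$. Convexity of $J(W)$ gives $\norm{\frac12(Jw_j+Jw_k)-g}_\alpha\ge r$. By Lemma~\ref{lem:mid}, $(Jw_k)$ is a Cauchy sequence. Since $J(W)$ is closed, its limit is $Jw$ for some $w\in W$, and this $w$ is a minimizer.

If $w'$ is also a minimizer, then $w,w',w,\dots$ is a minimizing sequence. Its image under $J$ is Cauchy, so $Jw=Jw'$ and hence $w=w'$.
\end{proof}

\begin{remark}
In \cite{FMS} strict convexity is drawn from the fidelity term, which does not distinguish two functions that differ only on $D$. The proof above covers this case too.
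\end{remark}

\subsection{Stability and convergence}
The same description gives the regularizing properties of the method, once we know that $J^{-1}$ is continuous.

\begin{lemma}\label{lem:strong}
Let $w_k,w\in W$ and $Jw_k\to Jw$ in $Z$. Then $w_k\to w$ in the norm of $W^{s,p}$, and $\Phi(w_k)\to\Phi(w)$.
\end{lemma}

\begin{proof}
The second claim follows from \eqref{eq:dist}. For the first, recall that a convergent sequence in $L^p$ has a subsequence which converges a.e.\ and is dominated by an $L^p$ function \cite[Theorem 4.9]{Bre}. So every subsequence of $(w_k)$ has a further one along which $Jw_k\to Jw$ a.e.\ and $\norm{Gw_k}_F\le h$ $\nu$-a.e., with $h\in L^p(\nu)$. By the proof of Lemma~\ref{lem:closed} and the injectivity of $J$, $w_k\to w$ a.e.\ along it. The $w_k$ are uniformly bounded, and \eqref{eq:dom} provides an integrable majorant for $\norm{Qw_k}_F^p$. Dominated convergence gives $w_k\to w$ and $Qw_k\to Qw$ in $L^p$. As the first subsequence was arbitrary, the whole sequence converges.
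\end{proof}

\begin{theorem}\label{thm:stab}
Let Assumption~\ref{ass} hold. Let $\alpha_k>0$ and $v_k\in L^p(\Omega;K)$, and let $w_k\in W$ minimize $\F^{\alpha_k,v_k}$.
\begin{description}
\item[Stability:] Suppose that $\alpha_k=\alpha$ and $v_k\to v$ in $L^p(\Omega;K)$, and let $w$ minimize $\F^{\alpha,v}$. Then $w_k\to w$ in the norm of $W^{s,p}$, and $\Phi(w_k)\to\Phi(w)$.
\item[Convergence:] Let $w^0\in W$ and $\norm{v_k-w^0}_{L^p}\le\delta_k$, where $\alpha_k\to0$ and $\delta_k^p/\alpha_k\to0$. Then $\Phi$ has exactly one minimizer $w^\dagger$ in
\[
S:=\{w\in W: w=w^0\text{ a.e.\ on }\Omega\setminus D\}.
\]
Moreover, $w_k\to w^\dagger$ in the norm of $W^{s,p}$, and $\Phi(w_k)\to\Phi(w^\dagger)$.
\end{description}
\end{theorem}

\begin{proof}
By \eqref{eq:dist} and \eqref{eq:lip}, replacing the data $v_k$ by any $v\in L^p(\Omega;K)$ changes the $p$-th root of the functional by at most $\e^z\norm{v_k-v}_{L^p}$. Therefore
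\begin{equation}\label{eq:pert}
\F^{\alpha_k,v}(w_k)^{1/p}\le\big(\min_W\F^{\alpha_k,v}\big)^{1/p}+2\e^z\norm{v_k-v}_{L^p}.
\end{equation}

\emph{Stability.} By \eqref{eq:pert}, $(w_k)$ is a minimizing sequence for $\F^{\alpha,v}$. The proof of Theorem~\ref{thm:main} gives $Jw_k\to Jw$, and Lemma~\ref{lem:strong} applies.

\emph{Convergence.} Put $M_\beta:=\min_W\F^{\beta,w^0}$ and $r:=\sup_{\beta>0}(M_\beta/\beta)^{1/p}$. Testing with $w\in S$ shows that $r^p\le\inf_S\Phi<\infty$. By \eqref{eq:pert},
\[
\norm{Jw_k-(Rw^0,0)}_{\alpha_k}\le\alpha_k^{1/p}r+2\e^z\delta_k,
\]
and hence
\begin{equation}\label{eq:two}
Rw_k\to Rw^0\ \text{ in }L^p,\qquad\limsup_{k\to\infty}\norm{Gw_k}\le r.
\end{equation}
Since $J(W)$ is convex, for every $\beta>0$ we have
\[
\norm{\tfrac12(Rw_j+Rw_k)-Rw^0}^p+\beta\norm{\tfrac12(Gw_j+Gw_k)}^p\ge M_\beta.
\]
Letting $j,k\to\infty$, dividing by $\beta$ and taking the supremum over $\beta$ gives $\liminf_{j,k}\norm{\frac12(Gw_j+Gw_k)}\ge r$. By Lemma~\ref{lem:mid}, $(Gw_k)$ is Cauchy. By Lemma~\ref{lem:closed}, $Jw_k\to Jw^\dagger$ for some $w^\dagger\in W$. Now \eqref{eq:two} shows that $w^\dagger\in S$ and $\Phi(w^\dagger)=r^p=\min_S\Phi$, and Lemma~\ref{lem:strong} gives the asserted convergence.

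The convergence of $(Jw_k)$ was deduced from \eqref{eq:two} alone. A sequence alternating between two minimizers of $\Phi$ in $S$ also satisfies \eqref{eq:two}, so the two coincide.
\end{proof}

\begin{remark}
For denoising, $S=\{w^0\}$ and the limit is $w^0$, as stated in \cite{FMS}. For inpainting, the limit has to be the $\Phi$-minimizing solution $w^\dagger$, as in \cite[Theorem 2.12]{MS}. Indeed, the $w_k$ do not depend on the data in $D$. If $w^0$ is constant on $\Omega\setminus D$ but not on $\Omega$, and $v_k=w^0$, then every $w_k$ equals that constant.
\end{remark}

\subsection{Minimization over all positive definite matrices}
For $sp>n$, an argument for removing the constraint $\norm{\Log w}_F\le z$ is sketched in \cite[Section 4.3]{FMS}. We recover this result, and for $K$-valued data we need no condition on $sp$. Only in case (ii) below do we use an embedding theorem: if $\Omega$ is a bounded Lipschitz domain and $sp>n$, then $W^{s,p}(\Omega)\subset L^\infty(\Omega)$ \cite[Theorems 5.4 and 8.2]{DPV}.

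\begin{corollary}
Let Assumption~\ref{ass} hold, let $\alpha>0$, and let $v:\Omega\to\SPD$ be measurable. Suppose that
\begin{itemize}
\item[(i)] $v\in L^p(\Omega;K)$, or
\item[(ii)] $\Log v\in L^p(\Omega\setminus D;\SYM)$, $sp>n$, and $\Omega$ has Lipschitz boundary.
\end{itemize}
Then $\F^{\alpha,v}$ has exactly one minimizer in $W^{s,p}(\Omega;\SPD)$.
\end{corollary}

\begin{proof}
Let $\widetilde W$ be the set of measurable $w:\Omega\to\SPD$ with $Jw\in Z$, that is, with $\F^{\alpha,v}(w)<\infty$. The proofs of Lemma~\ref{lem:closed} and Theorem~\ref{thm:main} apply to $\widetilde W$, with $\SYM$ in place of $\Log K$ and the definition of $\widetilde W$ in place of Lemma~\ref{lem:adm}. So there is a unique minimizer $w$ among all measurable $\SPD$-valued functions. It suffices to show that $u:=\Log w$ is essentially bounded, for then $w\in W^{s,p}(\Omega;\SPD)$ by Lemma~\ref{lem:adm} with a suitable $z$.

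(i) The nearest point projection $P$ of $\SYM$ onto the ball $\Log K$ is $1$-Lipschitz and fixes the values of $\Log v$. Hence $\F^{\alpha,v}(\Exp Pu)\le\F^{\alpha,v}(w)$, and $u=Pu$ by uniqueness.

(ii) Cover $\Omega$ by finitely many nonempty open subsets $U$ of diameter at most $\eta$. Since $\kappa\ge\tau\eta^{-n-ps}$ a.e.\ on $U\times U$, Fubini's theorem gives $u-u(y)\in L^p(U)$ for some $y\in U$. Thus $u\in L^p(\Omega)$. Splitting into $N$ and its complement,
\[
\norm{Qu}_{L^p}^p\le\tau^{-1}\Phi(w)+2^p|\Omega|\,\eta^{-n-ps}\norm{u}_{L^p}^p<\infty.
\]
So $u\in W^{s,p}\subset L^\infty$.
\end{proof}

\subsection{Conclusion}
In the variables $Jw$, log-Euclidean double integral regularization is the projection of the data onto a closed convex subset of an $L^p$ space. Existence, uniqueness, stability and convergence all follow from one midpoint criterion. The geometry of the domain enters these results only through its boundedness and through its connectedness in Lemma~\ref{lem:prop}. The argument relies on the convexity of $\Log K$; for general closed sets of values and general metrics, the theory of \cite{CMS} remains the appropriate tool.

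\end{document}
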